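\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert_{\infty}}
\newcommand{\dist}{\operatorname{dist}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Deleting cuts by age can stall the LP-bundle method,\\ even with nondegenerate subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convex bundle method of Liu, Eberhard and Luo minimizes a cutting-plane model over a box and discards a cut that has been inactive in $T$ linear programs (LPs). We show that no value of $T$ makes this rule safe. For every $T$ we construct a smooth strongly convex function on $\R^3$ and a nonoptimal starting point at which the method, with initial radius one, takes null steps forever. Every LP in the run is primal and dual nondegenerate, and the LP values increase strictly. In dimension at most two, for $T\ge2$, uniqueness of the LP solutions excludes such a failure. In dimension $n\ge3$, the error at the stall, relative to the Lipschitz constant times the radius, can exceed $1/(4n+30)$ for every $T\le2^{n-3}$. We also study runs with infinitely many serious steps. If minimizers exist, the distance of the $k$th center from them is $o(k)$. With the published parameter values, this distance can exceed any prescribed $o(k)$ sequence in $\R^3$.
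\end{abstract}

\section{Introduction}
Cutting-plane methods go back to Kelley \cite{Kelley}. Stabilization by a box \cite{Boxstep} keeps their subproblems linear, but the subproblems still gain one row per iteration, so implementations delete rows. This is well understood when the subproblem has a strongly convex objective: inactive cuts can be dropped \cite{Topkis}, and active ones can be aggregated \cite{Kiwiel}. For linear subproblems the classical guarantees tie deletion to sufficient progress \cite{EZ}. A simpler rule is to delete a cut once it has been inactive for a fixed number of iterations.

We examine this rule for the problem
\begin{equation}\label{p}
\underset{x\in\R^n}{\operatorname{minimize}}\quad f(x),
\end{equation}
where $f:\R^n\to\R$ is convex and has a nonempty set $S$ of minimizers. Linderoth and Wright \cite{LW} gave a box trust-region method for polyhedral $f$. Their implementation deletes a cut only if it has been inactive in 100 LPs and a progress test also permits the deletion. Liu, Eberhard and Luo \cite{LEL} extended the method to general convex functions under the name LPBC, keeping an inactivity threshold $T\ge20$ and omitting the progress test. Their Theorem 1 asserts, in part (ii), that an infinite sequence of null steps occurs only at a minimizer and, in part (iii), that an infinite sequence of centers approaches $S$. For the proof they refer to their analysis of a nonconvex variant. That variant deletes no cuts during null steps, and its analysis assumes a bounded level set.

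There is a natural reason to trust deletion by age. If active cuts are kept and each LP has a unique solution, then the LP value increases strictly, so no basis is repeated. With finitely many possible cuts this ends the null steps. Ties between LP solutions therefore appear to be the only danger. They are used in Noll's planar example on limited bundles in a box \cite{Noll}, and also in Nemirovski's example of slow convergence without deletion \cite[Section XV.1.1]{HUL}.

We show that the rule fails without ties. For every $T$, part (ii) is false for a smooth strongly convex function of three variables, on a run in which every LP is nondegenerate (Theorem \ref{th:three}). The example also applies to Kelley's method with deletion by age. We know of no earlier example with nondegenerate LPs and an arbitrary threshold. For $T\ge2$, three is the smallest dimension in which failure with unique LP solutions is possible (Theorem \ref{th:plane}). A larger threshold does reduce the worst error at a stall, but a relative error of $1/(4n+30)$ can be guaranteed only if $T>2^{n-3}$, while $T=2^{O(n\log n)}$ suffices for fixed algorithmic parameters (Theorem \ref{th:exp} and Proposition \ref{pr:res}).

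Part (iii) fails for a reason unrelated to deletion. It is known that a non-Euclidean trust-region step can increase the distance to $S$ \cite{GR,RQ}. We determine how fast this distance can grow along a run of LPBC. It is always $o(k)$, and for the parameter values of \cite{LEL} nothing more can be said in $\R^3$ (Proposition \ref{pr:major} and Theorem \ref{th:escape}).

Section 2 recalls the algorithm. Section 3 constructs the stalling examples, and Section 4 proves the complementary convergence results. Section 5 treats the major iterations, and Section 6 concludes.

Throughout, $\dist$ refers to the norm $\norm{\cdot}$, and $\|x\|_H^2=\la Hx,x\ra$. The \emph{cut generated at} $p$ is the affine function $f(p)+\la g,\cdot-p\ra$ with $g\in\partial f(p)$. All computations are exact.

\section{The algorithm and its deletion rule}
LPBC maintains a center $\bar x$, a radius $\Delta\le\Delta_{\max}$ and a finite family of cuts $\ell_i$, $i\in I$, which includes the cut generated at $\bar x$. It computes a solution $(x,z)$ of
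\begin{equation}\label{lp}
\min_{x,z}\ z\qquad\text{subject to}\quad \ell_i(x)\le z\ \ (i\in I),\qquad \norm{x-\bar x}\le\Delta,
\end{equation}
and stops if $f(\bar x)-z\le(1+|f(\bar x)|)\epsilon_{\rm tol}$. Otherwise it forms the ratio
\[
\rho=\frac{f(\bar x)-f(x)}{f(\bar x)-z}.
\]
If $\rho\ge\eta_1$, the trial point $x$ becomes the center. This is a \emph{serious step}, or major iteration. If $\rho<\eta_1$, the center stays. This is a \emph{null step}, or minor iteration. The radius is multiplied by $\alpha_1\in(0,1)$ if $\rho<-1/\min\{1,\Delta\}$, and it can increase only if $\rho>\eta_3$. Here $0<\eta_1<\eta_3<1$. Finally some cuts are deleted and the cut generated at $x$ is added. The experiments in \cite{LEL} use $\eta_1=10^{-4}$, $\eta_3=0.4$ and $T=30$.

\begin{definition}[deletion rules]
A cut is \emph{active} in \eqref{lp} if $\ell_i(x)=z$. A deletion rule has \emph{deadline} $T$ if it keeps the center cut and the active cuts, and removes any other cut at the latest when that cut has been inactive in $T$ consecutive LPs. The \emph{age rule} with threshold $T$ removes it exactly then.
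\end{definition}

Our examples work for every rule with deadline $T$. In particular, it does not matter whether inactivity is counted consecutively or cumulatively. The positive results of Section 4 concern the age rule.

\begin{definition}[nondegeneracy]
A solution of an LP with $N$ variables and inequality constraints is \emph{nondegenerate} if exactly $N$ constraints are active, their gradients are linearly independent, and their multipliers are positive. We then call the LP nondegenerate as well. Its primal and dual solutions are unique.
\end{definition}

\begin{lemma}\label{lm:mono}
Suppose that $(x,z)$ gives a null step, the active cuts are kept, and $(x',z')$ solves the next LP. Then $z'\ge z$. If $x$ was the unique solution and $x'\ne x$, then $z'>z$.
\end{lemma}
\begin{proof}
Near $x$ the model equals the maximum of the active cuts. By convexity, $x$ minimizes this maximum over the box, and it does so uniquely if it was the unique solution. The next LP contains these cuts, and its box is no larger.
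\end{proof}

We will also use the following consequence of the radius rule. If a radius $\Delta\le1$ is reduced, and $f$ is $L$-Lipschitz on the box with respect to $\norm{\cdot}$, then
\begin{equation}\label{shrink}
f(\bar x)-z<\Delta\,\bigl(f(x)-f(\bar x)\bigr)\le L\Delta^2 .
\end{equation}

\section{LP-bundle method: Minor iterations that never end}
\subsection{Derivation of the Examples}
Let $n\ge3$ and write $x=(u,v,y,t)$ with $u,v,y\in\R$ and $t\in\R^{n-3}$. The first two unit vectors are $e_u$ and $e_v$. We take $\bar x=(1,\dots,1)$ and $\Delta=1$, so the box is $Q=[0,2]^n$. The involution
\[
\iota(u,v,y,t)=(v,u,2-y,t)
\]
preserves $Q$ and fixes $\bar x$.

The run will alternate between a cut close to the function $u$ and a cut close to the function $v$. The first holds the trial points in the facet $u=0$, where its small tilt acts as a linear objective. Further cuts, called walls, move the trial point along the face $u=v=0$ until the older cuts have expired. The last wall then sends it to a point with $v>0$. There the method finds a cut close to $v$, which lies slightly higher on $u=v=0$ and has a much smaller tilt. The same process now runs in mirror image. The following definition lists what we need from the walls.

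\begin{definition}[track]
A \emph{track of length} $m$ consists of points $p_0,\dots,p_m\in Q$, affine functions $w_1,\dots,w_m$ (the \emph{walls}) and a linear function $\la c,\cdot\ra$. These functions do not depend on $u$, and the following conditions hold.
\begin{enumerate}
\item[(T1)] The points $p_0,\dots,p_{m-1}$ satisfy $u=v=0$ and $y<1$, and $p_m=\frac65e_v$.
\item[(T2)] Each wall is at most $2$ on $Q$ and is negative on $Q\cap\{y\ge1\}$.
\item[(T3)] For each $j\ge1$ we have $w_j(p_{j-1})>\frac65$, and $w_j(p_{j-1})>w_i(p_{j-1})$ for $i\ne j$.
\item[(T4)] For each $j\ge0$, the point $p_j$ is the nondegenerate solution of the following LP in the variables $(v,y,t)$:
\[
\min\{\la c,x\ra\mid x\in Q,\ u=0,\ w_i(x)\le0\text{ for }1\le i\le j\}.
\]
The index sets $B_j$ of active walls satisfy $B_j\subseteq B_{j-1}\cup\{j\}$ for $j\ge1$. Moreover, $B_m=\{m\}$ and the coefficient of $v$ in $w_m$ is negative.
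\end{enumerate}
\end{definition}

\begin{proposition}\label{pr:close}
Suppose a track of length $m\ge T$ exists in $\R^n$. Then there is a strongly convex $C^\infty$ function $f$ with $f(\bar x)-\min_Qf>1$ and the following property. Start LPBC at $\bar x$ with $\Delta=1$, $\epsilon_{\rm tol}\le\frac12$ and any deletion rule with deadline $T$. Then it never stops, every step has $-1<\rho<0$, every LP is nondegenerate, and the LP values increase strictly. On $Q$ we have
\[
\|\nabla f\|_1\le\max\{39,\ 1+\max_j\|\nabla w_j\|_1\}.
\]
\end{proposition}

The next two subsections prove this proposition. The construction has a small parameter $\mu>0$. Constants in $O(\cdot)$ depend only on the track, and all statements are made for sufficiently small $\mu$.

\subsection{The Objective Function}
Choose $K>|c_v|$ so large that, with $h=Ke_u+c$,
\begin{equation}\label{a}
a(x):=\la h,x-\iota p_m\ra\le-1\qquad\text{on }Q\cap\{u=0\}.
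\end{equation}
This is possible because $\iota p_m=(\frac65,0,2,0)$. Let $J$ be the linear part of $\iota$. Let $H$ be the symmetric matrix with $He_u=h$ and $He_v=Jh$ whose $(y,t)$ diagonal block is $K'$ times the identity. Its $(u,v)$ block has diagonal entries $K$ and off-diagonal entries $c_v$, so $H$ is positive definite for large $K'$. Also $JHJ=H$.

Two auxiliary functions will start the run. Put $\tau(x)=\frac1{10n}\sum_i(t_i-1)$, so that $|\tau|<\frac1{10}$ on $Q$, and
\[
C(x)=20u-6v-12y-\tfrac9{10}+\tau(x),\qquad D(x)=2v+5y-\tfrac{21}2-8\mu+\tau(x).
\]
Let $q=(0,2,2,0)$. We attach a base point to each affine piece as follows, for $1\le j\le m$:
\[
\begin{array}{c|cccccc}
\text{piece }\ell&w_j&w_j\circ\iota&v&u&C&D\\ \hline
\text{base point }p&p_{j-1}&\iota p_{j-1}&p_m&\iota p_m&\bar x&q
\end{array}
\]
Define
\begin{equation}\label{f}
f(x)=\max_{(\ell,p)}\Bigl\{\ell(x)+\frac\mu2\|x-p\|_H^2\Bigr\}.
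\end{equation}

Substitution gives $C,D\le-\frac25$ on $Q\cap\{u=v=0\}$ and at $p_m$ and $\iota p_m$. By (T1) and (T2), there is therefore a $\kappa>0$, independent of $\mu$, such that for all $i$ and $j$
\begin{equation}\label{kappa}
C,\ D,\ w_i\circ\iota\le-2\kappa\ \text{ at }p_j,\qquad C,\ D,\ w_i\le-2\kappa\ \text{ at }\iota p_j .
\end{equation}

At each base point its own piece is strictly the largest. At $p_0,\dots,p_{m-1}$ this follows from (T3) and \eqref{kappa}. At $p_m$ we have $v=\frac65$, and the other pieces are nonpositive. The same holds at the mirror images. At $\bar x$ we have $C=\frac{11}{10}$ and $u=v=1$, and the other pieces are negative. At $q$ we have $3<D<4$, and the other pieces are at most $2$.

These margins do not vanish as $\mu\to0$. Hence there is an $r>0$, independent of $\mu$, such that within distance $r$ of a base point $p$ only its own term attains the maximum in \eqref{f}. For $\norm d<r$, the cut generated at $p+d$ is
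\begin{equation}\label{cut}
x\mapsto\ell(x)+\mu\la Hd,x-p\ra-\frac\mu2\|d\|_H^2 .
\end{equation}
In particular, for $0<\delta\le\mu$ the cut generated at $\iota p_m+\delta e_u$ is
\begin{equation}\label{A}
A_\delta(x)=u+\mu\delta\bigl(a(x)-K\delta/2\bigr),
\end{equation}
and the cut generated at $p_m+\delta e_v$ is $A_\delta\circ\iota$.

\subsection{The Sequence of Subproblems}
Let $0<\delta\le\mu$. We say that the model is in \emph{state} $\delta$ if $A_\delta$ has just been added and each of its other cuts, which we call \emph{old}, is of one of two kinds:
\begin{enumerate}
\item[(a)] a cut generated in $Q$ whose values at $p_0,\dots,p_m$ are at most $-\kappa$;
\item[(b)] a cut $A_{\delta^-}\circ\iota$ with $\delta^-\ge\delta/\sqrt\mu$.
\end{enumerate}
The model is in \emph{mirrored state} $\delta$ if $A_\delta\circ\iota$ has just been added and the same holds with $\iota p_j$ in (a) and $A_{\delta^-}$ in (b).

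\begin{lemma}\label{lm:sweep}
Keep the center and the box fixed, and start in state $\delta$. The next $m+1$ LPs are nondegenerate, have negative values, and have solutions $x_j=p_j+O(\mu\delta)$ for $j=0,\dots,m$. After them the model is in mirrored state $\delta'$ for some $0<\delta'\le\sqrt\mu\,\delta$. The mirror image of this statement also holds.
\end{lemma}
\begin{proof}
Put $\sigma=\mu\delta$, and let $W_i$ be the cut generated at $x_{i-1}$. We prove by induction on $j$ that LP $j$ has the stated properties and that its active cuts are $A_\delta$ and $W_i$, $i\in B_j$.

By the induction hypothesis and \eqref{cut}, the coefficients of $W_i-w_i$ are $O(\mu\sigma)$ for $i\le j$. The cuts $A_\delta$ and $W_i$, $i\in B_j$, are present in LP $j$, since by (T4) each is new or was active in the preceding LP.

\emph{The candidate solution.} Define $x_j$ by requiring equality in all bounds active at $p_j$, including $u=0$, together with
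\[
W_i(x)=A_\delta(x)\qquad(i\in B_j).
\]
On $u=0$ the coefficients of $A_\delta$ are $O(\sigma)$. So this is an $O(\sigma)$ perturbation of the nonsingular system that determines $p_j$ in (T4). Consequently $x_j=p_j+O(\sigma)$, the other bounds are strict at $x_j$, and
\begin{equation}\label{z}
z_j:=A_\delta(x_j)=\sigma\bigl(a(p_j)+O(\mu)\bigr)<0 .
\end{equation}

\emph{The other cuts are inactive.} For $i\le j$ with $i\notin B_j$ we have $w_i(p_j)<0$, so $W_i(x_j)<z_j$. Old cuts of kind (a) have uniformly bounded gradients, so their values at $x_j$ are at most $-\kappa+O(\sigma)<z_j$. If $j<m$, then $x_j$ has $v=0$, so $\iota x_j$ has $u=0$. By \eqref{a} and \eqref{z}, an old cut of kind (b) then satisfies
\[
A_{\delta^-}(\iota x_j)\le-\mu\delta^-\le-\sigma/\sqrt\mu<z_j .
\]
Thus all old cuts are inactive in the $m\ge T$ LPs numbered $0,\dots,m-1$. Apart from the center cut $C$, which is of kind (a), they are absent from LP $m$.

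\emph{The multipliers are positive.} Let $n_s$ be the outward normals of the bounds active at $p_j$, other than $u\ge0$. Consider, in the coordinates $(v,y,t)$, the equation
\[
c+\sum_{i\in B_j}\lambda_i\nabla W_i+\sum_s\nu_sn_s=0 .
\]
By (T4) it is a small perturbation of a nonsingular system with a positive solution. Its solution is therefore positive and bounded. Since $\nabla A_\delta=e_u+\sigma h$, in $\R^n$ we obtain
\[
\nabla A_\delta+\sigma\sum_{i\in B_j}\lambda_i\nabla W_i+\sigma\sum_s\nu_sn_s=(1+O(\sigma))e_u .
\]
The bound $u\ge0$ balances the right side with a positive multiplier. Dividing by $1+\sigma\sum_i\lambda_i$ gives the optimality conditions of \eqref{lp}. There are exactly $n+1$ active constraints, and they determine $(x_j,z_j)$ uniquely. This completes the induction.

\emph{The new state.} The bounds active at $p_m$ give $x_m=p_m+\delta'e_v$ for some $\delta'$. From $W_m(x_m)=z_m$ we get
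\[
\delta'\,\frac{\partial w_m}{\partial v}=\sigma\bigl(a(p_m)+O(\mu)\bigr).
\]
By (T4) and \eqref{a}, $\delta'>0$. Also $\delta'=O(\mu\delta)\le\sqrt\mu\,\delta$. The new cut is $A_{\delta'}\circ\iota$. The remaining cuts are among $C,W_1,\dots,W_m$, which are of mirrored kind (a) by \eqref{kappa}, and $A_\delta$, which is of mirrored kind (b).

Everything used above is symmetric under $\iota$, because $C$ and $D$ enter only through \eqref{kappa}. This proves the mirrored statement. No constant depends on $\delta$, so one choice of $\mu$ serves all states.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:close}]
The first LP contains only $C$. No component of $\nabla C$ vanishes, and the nondegenerate solution is $q$, with value below $-36$. The cut generated there is $D$. Since $f(\bar x)=\frac{11}{10}$ and $3<f(q)<4$, we have $-1<\rho<0$.

The second LP contains $C$ and $D$. We have
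\[
\tfrac14\nabla C+\tfrac34\nabla D=\bigl(5,0,\tfrac34,\tfrac1{10n},\dots,\tfrac1{10n}\bigr),
\]
and $C=D<0$ at $p_m+\mu e_v$. Hence this point is the nondegenerate solution. After this step the model is in mirrored state $\mu$.

Lemma \ref{lm:sweep} now applies repeatedly, as long as the center and the box do not change. From the second LP on, the LP value is negative, and by (T2) and (T3) the value of $f$ at the trial point lies in $[\frac65-O(\mu),\,2+O(\mu)]$. Thus $-1<\rho<0$ at every step, and neither the center nor the radius ever changes. The predicted decrease exceeds $\frac{11}{10}$, so the stopping test never holds. Consecutive trial points differ, because each new cut is positive at the point where it was generated. By Lemma \ref{lm:mono} the LP values increase strictly.

At $x^\circ=(0,0,1,\dots,1)$ all pieces are nonpositive, so $f(x^\circ)=O(\mu)<\frac1{10}$. This gives $f(\bar x)-\min_Qf>1$.

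It remains to smooth $f$. By \eqref{f}, $f=P+\frac\mu2\|\cdot\|_H^2$, where $P$ is convex and polyhedral, and is affine within distance $r$ of each base point. Replace $P$ by its convolution with an even $C^\infty$ probability density whose support has radius less than $r/2$. The new function is strongly convex and $C^\infty$. It is unchanged within distance $r/2$ of the base points, so the run is unchanged. If the support is small enough, $f(x^\circ)<\frac1{10}$ still holds. On $Q$ the gradient is within $O(\mu)$ of a convex combination of the gradients of the pieces, which gives the stated bound.
\end{proof}

\subsection{Two Tracks}
Both tracks use the numbers $\theta_j=2-j/(2m)$ and the last wall
\[
w_m=\theta_m\bigl(1-2y-\tfrac56v\bigr).
\]

\begin{theorem}\label{th:three}
For every $T\ge1$ there is a strongly convex $C^\infty$ function $f$ on $\R^3$ with $f(\bar x)>\min f+1$ and the following property. Started at $\bar x$ with $\Delta=1$, $\epsilon_{\rm tol}\le\frac12$ and any deletion rule with deadline $T$, LPBC takes null steps forever. Every trial point is worse than $\bar x$, every LP is nondegenerate, and the LP values increase strictly.
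\end{theorem}
\begin{proof}
We construct a track of length $m=\max\{T,2\}$. Let $s_0=0$ and $s_j=\frac12(5m)^{j-m}$ for $1\le j\le m$. Put $\la c,x\ra=y+v/3$ and
\[
p_j=(0,0,s_j)\quad(0\le j<m),\qquad w_j=\theta_j\Bigl(1-\frac{y+v/4}{s_j}\Bigr)\quad(1\le j<m).
\]
Conditions (T1) and (T2) are immediate. For (T3), note that
\[
w_j(p_{j-1})\ge\theta_j\Bigl(1-\frac1{5m}\Bigr)>\theta_{j+1}\ge\frac54 .
\]
At the same point the earlier walls are nonpositive and the later walls are at most $\theta_{j+1}$.

We check (T4). At $p_0$ the active constraints are $v\ge0$ and $y\ge0$, with multipliers $\frac13$ and $1$. For $1\le j<m$ they are $w_j\le0$ and $v\ge0$, and the multipliers are positive because $\la c,x\ra=(y+v/4)+v/12$. At $p_m$ the earlier walls are negative, since $s_{m-1}<\frac3{10}$. The active constraints are $w_m\le0$ and $y\ge0$, and $\la c,x\ra=\frac25(2y+\frac56v)+y/5$. Now apply Proposition \ref{pr:close}.
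\end{proof}

The gradients in this example grow rapidly with $T$. In higher dimension we can keep them small by letting the track count in binary. The walls below are weighted versions of the known inequalities describing a lexicographic segment of $\{0,1\}^k$; see \cite{LS}.

\begin{theorem}\label{th:exp}
Let $n\ge3$ and $T\le2^{n-3}$. The conclusions of Theorem \ref{th:three} hold for a strongly convex $C^\infty$ function on $\R^n$ that also satisfies
\[
f(\bar x)-\min_Qf>1,\qquad\|\nabla f\|_1\le4n+30\ \text{ on }Q .
\]
\end{theorem}
\begin{proof}
Put $k=n-3$ and $m=2^k$. For $0\le j<m$, let $b(j)\in\{0,1\}^k$ be the binary expansion of $j$, most significant digit first, and let $p_j=(0,0,0,b(j))$. For $1\le j<m$, let $i(j)$ be the position of the last $1$ in $b(j)$. Define
\[
w_j=\theta_j\Bigl(1-t_{i(j)}-2\sum_{s<i(j),\ b_s(j)=0}t_s-2v-2y\Bigr),\qquad
\la c,x\ra=3y+v+\sum_{i=1}^k3^{-i}t_i .
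\]
Conditions (T1) and (T2) are immediate.

Let $1\le j\le j'<m$. If $b(j')$ and $b(j)$ share their first $i(j)$ digits, then $w_j(p_{j'})=0$. Otherwise their first difference is at a position $s<i(j)$ with $b_s(j)=0$ and $b_s(j')=1$, so $w_j(p_{j'})<0$. Furthermore $w_j(p_{j-1})=\theta_j$ and $w_j\le\theta_j$ on $Q$, for all $1\le j\le m$. Since the $\theta_j$ decrease strictly and $\theta_m=\frac32$, (T3) follows.

The same computation shows that, for $j'<m$, the set $B_{j'}$ contains one wall for each $1$ in $b(j')$. It also shows that each wall is active on an interval of indices beginning with its own, so $B_{j'}\subseteq B_{j'-1}\cup\{j'\}$. The other active constraints are $v\ge0$, $y\ge0$, and $t_s\ge0$ for the zero digits. If $b_i(j')=1$, the variable $t_i$ occurs in exactly one active constraint. So these $k+2$ constraints are independent.

To compute the multipliers, divide each wall by its factor $\theta_j$. The wall belonging to position $i$ has multiplier $3^{-i}$. The bound $t_s\ge0$ has multiplier at least $3^{-s}-2\sum_{s<i\le k}3^{-i}>0$. The bounds on $v$ and $y$ have multipliers at least $1-2\sum_{i\le k}3^{-i}>0$.

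At $p_m$ all earlier walls are negative. The normalized last wall has multiplier $\frac65$, the bound $y\ge0$ has multiplier $\frac35$, and $t_i\ge0$ has multiplier $3^{-i}$. This proves (T4). Finally $\|\nabla w_j\|_1\le4n-6$ for all $j$, and Proposition \ref{pr:close} applies.
\end{proof}

For $T=30$, Theorem \ref{th:exp} applies with eight variables.

\begin{remark}
(i) The center cut is inactive from the third LP on. Hence Kelley's method on $Q$, started at $\bar x$ and deleting cuts by age, generates the same trial points.

(ii) Allowing deletion only after a strict increase of the LP value changes nothing, since the value always increases strictly.

(iii) Adding aggregate cuts, that is, convex combinations of active cuts, does not change the trial points if they are subject to the same deadline. The inequalities in Lemma \ref{lm:sweep} hold whether or not a cut is still present, and they pass to convex combinations.

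(iv) The infinite run depends on exact data, and some multipliers tend to zero. However, by nondegeneracy any finite part of its pattern of null steps and active sets survives small changes of $\bar x$, of $\Delta$, and of $f$ in the $C^1$ norm. Excluding a nowhere dense set of instances therefore gives no uniform bound on the number of null steps.
\end{remark}

\section{Convergence analysis}
In this section LPBC uses the age rule and takes infinitely many null steps at a center $\bar x$. Let $(x_l,z_l)$ solve the $l$th LP at this center, and let $\ell_l$ be the cut generated at $x_l$. By Lemma \ref{lm:mono}, $z_l$ increases to a limit $z_\infty\le f(\bar x)$.

Suppose first that the radius is reduced infinitely often. Then \eqref{shrink} gives $z_\infty=f(\bar x)$. It also gives $f\ge f(\bar x)-L\Delta^2$ on boxes around $\bar x$ of arbitrarily small radius $\Delta$. By convexity, $\bar x$ is a minimizer.

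Otherwise the box is eventually constant. Call it $Q$, let $\Delta$ be its radius, and let $L$ bound the $1$-norms of the subgradients on $Q$. Then $z_\infty\le\min_Qf$. The inequality $\rho<\eta_1$ gives
\begin{equation}\label{deep}
\liminf_{l\to\infty}\,\bigl(f(x_l)-z_\infty\bigr)\ge\varepsilon:=(1-\eta_1)\bigl(f(\bar x)-z_\infty\bigr).
\end{equation}
The cut $\ell_j$ is present in LPs $j+1,\dots,j+T$, and at their solutions its value is at most $z_\infty$. Hence, for large $j$,
\begin{equation}\label{sep}
L\norm{x_l-x_j}\ge f(x_j)-z_\infty\qquad(j<l\le j+T).
\end{equation}
The usual packing argument for Kelley's method now bounds the error.

\begin{proposition}\label{pr:res}
If the box is eventually constant, then
\[
f(\bar x)-\min_Qf\le\frac{2L\Delta}{(1-\eta_1)\lfloor T^{1/n}\rfloor}.
\]
\end{proposition}
\begin{proof}
Divide $Q$ into $\lfloor T^{1/n}\rfloor^n\le T$ equal cubes. Two of any $T+1$ consecutive trial points lie in the same cube. By \eqref{deep} and \eqref{sep}, $\varepsilon\le2L\Delta/\lfloor T^{1/n}\rfloor$.
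\end{proof}

Fix $\eta_1$, and consider the least threshold that guarantees an error of at most $L\Delta/(4n+30)$ on the final box of every stalled run. By Theorem \ref{th:exp} and Proposition \ref{pr:res}, it lies between $2^{n-3}$ and $2^{O(n\log n)}$. We next show that the dimension in Theorem \ref{th:three} cannot be lowered.

\begin{theorem}\label{th:plane}
Let $n\le2$, and let LPBC use the age rule with $T\ge2$. Suppose that it takes infinitely many null steps at $\bar x$ and that all but finitely many of these LPs have a unique solution. Then $\bar x$ minimizes $f$, and $z_l\to f(\bar x)$.
\end{theorem}
\begin{proof}
We may assume that the box is eventually constant. It suffices to prove $\varepsilon=0$, since then $\bar x$ minimizes $f$ on $Q$. Suppose $\varepsilon>0$, and subtract a constant from $f$ so that $z_\infty=0$. By \eqref{deep}, \eqref{sep} and Lemma \ref{lm:mono}, the values $z_l$ eventually increase strictly. Hence $z_l<0$ for all $l$.

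By the optimality conditions and Carath\'eodory's theorem, LP $l$ has multipliers $\lambda^l_i\ge0$ with sum $1$, supported on at most three active cuts, such that
\begin{equation}\label{dual}
\sum_i\lambda_i^l\ell_i\ge z_l\quad\text{on }Q .
\end{equation}
Cuts active in LP $l$ are still present in LPs $l+1$ and $l+2$. Therefore
\begin{equation}\label{flat}
z_l\le\lambda_i^l\,\ell_i(x_{l+s})\le0\qquad(s=0,1,2).
\end{equation}

\emph{Step 1: every limit of triples $(x_l,x_{l+1},x_{l+2})$ is collinear.} Choose in LP $l$ a cut with multiplier at least $\frac13$. By \eqref{flat}, its values at the three points tend to zero. Its gradient is bounded away from zero for large $l$. For cuts $\ell_j$ with large $j$, this holds because $\ell_j(x_j)\ge\varepsilon/2$ and $\ell_j(x_l)\le0$. There are only finitely many other cuts, and a constant one is active only finitely often, since $z_l$ eventually increases strictly. Thus any limit triple lies in the zero set of a nonconstant affine function. As $n\le2$, it is collinear.

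\emph{Step 2: for each $\lambda>0$ and all large $j$, the cut $\ell_j$ is active in at most one LP, and its multiplier there is less than $\lambda$.} Suppose this fails for infinitely many $j$. The first LP $l$ in which $\ell_j$ is active satisfies $j<l\le j+T$. If $\ell_j$ is active again, let $l'$ be the next such LP, so that $l'\le l+T$. Otherwise its multiplier in LP $l$ is at least $\lambda$, and we take $l'=l+1$. In both cases, using \eqref{flat} in the second,
\[
\ell_j(x_l)\to0,\qquad\ell_j(x_{l'})\to0 .
\]
Pass to a subsequence along which $l-j$ and $l'-j$ are constant, $\ell_j$ converges to an affine function $\ell$, and $x_{j+s}\to\hat x_s$ for $0\le s\le2T$. By \eqref{deep} and \eqref{sep}, limit points whose indices differ by a number between $1$ and $T$ are distinct. By Step 1, all the $\hat x_s$ therefore lie on one line. The function $\ell$ vanishes at two distinct points of this line, so $\ell(\hat x_0)=0$. This contradicts $\ell(\hat x_0)\ge\varepsilon$.

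\emph{Step 3.} By Step 2 there is a $j_0$ such that a cut $\ell_j$ with $j\ge j_0$ can be active in LP $l$ only if $l-T\le j<l$. The total multiplier of these cuts tends to zero as $l\to\infty$. Along a subsequence, the multipliers of the finitely many remaining cuts converge to weights $\lambda_i^*$ with sum $1$. By \eqref{dual}, $\sum_i\lambda_i^*\ell_i\ge0$ on $Q$. A cut with $\lambda_i^*>0$ is present infinitely often and so is never deleted. Hence $z_l\ge0$ for large $l$, a contradiction.
\end{proof}

\begin{remark}
Uniqueness is needed in the plane. Take the walls of Theorem \ref{th:three} with $v=0$, and let
\[
f(u,y)=\max\bigl\{\tfrac{11}{10}u,\ w_j(y),\ w_j(2-y):1\le j\le m\bigr\},\qquad\bar x=(1,1),\qquad\Delta=1 .
\]
The method may visit $(0,s_0),\dots,(0,s_{m-1}),(0,2-s_0),\dots,(0,2-s_{m-1})$ periodically. Every LP has value $0$, and the walls generated in each half of the period expire during the other half. Yet $f(0,1)=0<f(\bar x)$.
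\end{remark}

\section{LP-bundle method: The major iterations}
We now let $\epsilon_{\rm tol}=0$ and consider an infinite sequence of centers $x^0,x^1,\dots$. The following statement can replace part (iii) of \cite[Theorem 1]{LEL}.

\begin{proposition}\label{pr:major}
If $S\ne\emptyset$ and there are infinitely many serious steps, then $f(x^k)\to\min f$ and $\dist(x^k,S)=o(k)$.
\end{proposition}
\begin{proof}
Fix $x^*\in S$. Moving from $\bar x$ towards $x^*$ gives the standard estimate (compare \cite[Lemma 2]{LW})
\begin{equation}\label{pred}
f(\bar x)-z\ge\bigl(f(\bar x)-f(x^*)\bigr)\min\{1,\Delta/\norm{\bar x-x^*}\}.
\end{equation}
Suppose $f(x^k)-f(x^*)\ge\delta>0$ for all $k$. Let $\Delta_k$ be the radius of the serious step from $x^k$, and put $R_k=\norm{x^0-x^*}+\sum_{j<k}\Delta_j\ge\norm{x^k-x^*}$. The acceptance test and \eqref{pred} give $\sum_k\Delta_k/R_k<\infty$. Since $R_{k+1}=R_k(1+\Delta_k/R_k)$, the $R_k$ are bounded. So the run is bounded and $\Delta_k\to0$. Reductions then occur at arbitrarily small radii, where \eqref{shrink} contradicts \eqref{pred}.

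The sequence $(x^k-x^*)/k$ is bounded, since $\Delta_k\le\Delta_{\max}$. Any cluster point $d$ is a recession direction of $\{f\le f(x^0)\}$. All nonempty lower level sets of $f$ have the same recession cone \cite[Theorem 8.7]{Rock}, so $x^*+kd\in S$ for all $k$. Along any subsequence converging to $d$ we get $\dist(x^k,S)/k\to0$. This proves the second claim.
\end{proof}

\begin{theorem}\label{th:escape}
Let $\eta_1<\frac14<\eta_3$, and let $0\le\omega_k=o(k)$. There are a Lipschitz convex function on $\R^3$ with $S\ne\emptyset$ and a point $x^0$ with the following property. Start LPBC at $x^0$ with $\Delta=1$, $\epsilon_{\rm tol}=0$ and any deletion rule that keeps active cuts. Then every LP is nondegenerate, every step is serious, and $\dist(x^k,S)\ge\omega_k$ for all large $k$.
\end{theorem}
\begin{proof}
\emph{The points.} The sequence $\hat\omega_k=\sup_j\{\omega_j-|j-k|/2\}$ dominates $\omega_k$, is $o(k)$, and changes by at most $\frac12$ per step. Let $b_0=0$. Put $b_{k+1}=b_k+1$ if $b_k<\hat\omega_k+2$, and $b_{k+1}=b_k-1$ otherwise. Then $b_k-\hat\omega_k$ eventually enters $[0,4]$ and stays there.

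Write $x=(y,\xi)$ with $y=(y^{(1)},y^{(2)})\in\R^2$, and set
\[
y_k=(k,b_k),\qquad d_k=y_{k+1}-y_k,\qquad\xi_k=\tfrac23\bigl(-\tfrac12\bigr)^k,\qquad x^k=(y_k,\xi_k).
\]
We have $d_0=d_1=(1,1)$ and $\la d_i,d_j\ra\in\{0,2\}$ for all $i,j$.

\emph{The function.} For a small $\gamma\in(0,\frac1{100}]$, put $\gamma_k=\gamma8^{-k}$ and
\[
P_k(y)=\gamma_k\Bigl(\frac{16}7-\la d_{k+1},y-y_{k+1}\ra\Bigr),\qquad\ell_k(x)=2\xi_k\xi-\xi_k^2+P_k(y).
\]
For all $j$ and $k$,
\begin{equation}\label{P}
P_k(y_j)\le\Bigl(\frac{16}7+2(k+1)\Bigr)\gamma_k\le12\gamma\xi_k^2,\qquad P_k(y_k)>0 .
\end{equation}
If $j\ne k$, then $|\xi_j-\xi_k|\ge\frac34\max\{|\xi_j|,|\xi_k|\}$. It follows that
\[
\ell_k(x^j)=\xi_j^2-(\xi_j-\xi_k)^2+P_k(y_j)\le\tfrac35\xi_j^2,\qquad\text{whereas}\quad\ell_j(x^j)>\xi_j^2 .
\]
For each integer $i\ge1$, only finitely many $j$ satisfy $b_j>j/i$. So we can choose $\epsilon_i\in(0,1]$ such that $h_i(x)=\epsilon_i(y^{(2)}-y^{(1)}/i)$ satisfies $h_i(x^j)\le\frac35\xi_j^2$ for all $j$. Define
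\[
f=\sup\{0,\ \ell_k\ (k\ge0),\ h_i\ (i\ge1)\}.
\]
These pieces have uniformly bounded gradients, and by \eqref{P} they are nonpositive at the origin. Thus $f$ is convex and Lipschitz, with minimum value $0$. The inequalities $h_i\le0$ give $S\subseteq\{y^{(2)}\le0\}$, so $\dist(x^k,S)\ge b_k\ge\omega_k$ for large $k$. Also $f=\ell_k$ near $x^k$, so the cut generated at $x^k$ is $\ell_k$.

\emph{The run.} The first LP contains only $\ell_0$. Its nondegenerate solution is the vertex $(y_0+d_1,\xi_0-1)=x^1$. For $k\ge1$, suppose the center is $x^k$ and the radius is $1$. The model contains $\ell_k$ and the previously active cut $\ell_{k-1}$, and
\[
\ell_k(x^{k+1})=\ell_{k-1}(x^{k+1})=-2\xi_k^2+\tfrac{16}7\gamma_k .
\]
For $i\le k-2$ we have $\ell_i(x^{k+1})\le(-\frac34+12\gamma)\xi_i^2<-2\xi_k^2$, so all older cuts are inactive. The gradient of $\frac23\ell_k+\frac13\ell_{k-1}$ is
\[
\Bigl(-\frac{\gamma_k}3(2d_{k+1}+8d_k),\ 0\Bigr),
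\]
and its $y$ components have the signs of $-d_k$. Moreover $|\xi_{k+1}-\xi_k|<1$, and the two active cuts have opposite signs of slope in $\xi$. Hence $x^{k+1}$ is the nondegenerate solution.

For every $k\ge0$, the actual decrease is $(\frac34+O(\gamma))\xi_k^2$ and the predicted decrease is $(3+O(\gamma))\xi_k^2$, with absolute constants. For small $\gamma$ we get $\eta_1<\rho<\eta_3$. So the step is serious and the radius stays $1$.
\end{proof}

\section{Concluding remarks}
A fixed inactivity threshold cannot replace the progress test of Linderoth and Wright. From dimension three on, the null steps can fail even when the objective is smooth and strongly convex and all LPs are nondegenerate. For a fixed threshold one still has the error bound of Proposition \ref{pr:res}, and convergence of the null steps in the plane when $T\ge2$ and the LP solutions are unique. Along infinitely many serious steps the function values converge to the minimum, but the centers need not approach the solution set.

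These examples do not apply to the nonconvex algorithm of \cite{LEL} under its stated assumptions, because it keeps all cuts during null steps and requires a bounded level set. We leave open whether deletion by age can stall on a convex quadratic with nondegenerate LPs, and whether it can stall on an open set of smooth objectives.

\end{document}
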